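\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Hessian Gap of Spherical Spin Glasses: Optimal Decay Rate in the
Number of Replica Symmetry Breaking Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Replica Fourier Transform gives the Hessian of the spherical spin glass
for any number $R$ of replica symmetry breaking steps. We determine how large
its lowest eigenvalue can be at equilibrium, in zero field, when all couplings
and the temperature can be chosen freely. If the largest overlap does not
exceed a fixed $q\in(0,1)$, the supremum is $e^{-R\theta}$ up to powers of $R$,
where $e^{-\theta}$ is the elliptic nome of modulus $q$. The same holds for the
smallest weight of the overlap distribution. We prove the upper bound for all
models and construct, for every $R$, a model with finitely many couplings that
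attains the rate. For suitably normalized eigenvalues the bounds are uniform
as $q\to1$. They give the maximal number of steps with a prescribed small
stability margin, to leading order at low temperature or, if the margin is not
too small, at large interaction order.
\end{abstract}

\maketitle

\section{Introduction}
The statics of the spherical $p$-spin glass was worked out in 1992 by Crisanti
and Sommers \cite{CriSom92}. They found a low temperature phase with one step
of {\sl Replica Symmetry Breaking} (RSB) and tested it on the eigenvalues of the
Hessian. Their formula for the free energy is now a theorem for general
mixtures of interactions \cite{Tal06,Chen13}. Mixtures have richer phases, among
them continuous RSB \cite{CriLeu04} and two-step RSB \cite{CriLeu07}.
Building on the block diagonalization of ultrametric matrices
\cite{Temal94,DeDomCarTem97}, Crisanti and De Dominicis \cite{CriDeDom15} used
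the {\sl Replica Fourier Transform} (RFT) to obtain the Hessian of a generic
mixture for any number $R$ of steps.

Later work has asked which values of $R$ occur. Jagannath and Tobasco
\cite{JagTob18} bounded the complexity of the solution by the sign changes of
$[(g'')^{-1/2}]''$, where $g$ is the covariance of the model. At zero
temperature Auffinger and Zeng \cite{AufZen19} proved that two steps occur.
Zhou \cite{Zhou23} bounded the number of steps by the number of interactions
and found three steps with $p=4,28,84$. For Ising spins Aronow and Lopatto
\cite{AroLop26} reach every $R$ by adding interactions of widely separated
orders, each creating an overlap very close to $1$.

These results count the steps but, as far as we know, no estimate is available
of how stable a state with many steps can be. A continuous RSB solution has
zero modes, while a solution with finite $R$ may have a {\sl gap}, that is, a
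strictly positive lowest eigenvalue. The formulas of Ref. \cite{CriDeDom15}
contain infinitely many free couplings and put no visible limit on this gap.

Here we show that there is a limit, and we find its exponential rate. Among all
zero field equilibrium states with $R$ steps and largest overlap at most
$q\in(0,1)$, the supremum of the gap is, for fixed $q$ and large $R$,
\begin{equation}
\label{eq:main}
  \exp\bigl[-R\,\theta+O(\ln R)\bigr],
  \qquad
  \theta=\pi\,\frac{K(\sqrt{1-q^2})}{K(q)},
\end{equation}
where $K$ is the complete elliptic integral of the first kind as a function of
the modulus. With the best choice of couplings each further step thus divides
the gap, asymptotically, by $e^\theta\simeq56$ for $q=0.5$, by $9.8$ for
$q=0.9$ and by $4.4$ for $q=0.99$. The upper bound is a quantitative form of the
rule of signs of Ref. \cite{JagTob18}. The lower bound comes from perturbing a
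degenerate model, and requires no separation of scales.

Section \ref{sec:model} collects the equilibrium conditions, the Hessian, and
the classical approximation theory that we need. The upper bound is proved in
Section \ref{sec:upper}, and the models that attain its rate are built in
Section \ref{sec:lower}. In Section \ref{sec:steps} we deduce
Eq. (\ref{eq:main}) and the corresponding laws at given temperature or given
interaction order. Five supporting derivations are given in the Appendixes.

\section{The Spherical Model and its Hessian}
\label{sec:model}

\subsection{Equilibrium states}
The Hamiltonian ${\cal H}$ is a centered Gaussian function on the sphere
$\sum_{i=1}^N\sigma_i^2=N$, with
\begin{equation}
  \beta^2\,\overline{{\cal H}(\sigma){\cal H}(\sigma')}
   =N g(\sigma\cdot\sigma'/N),
  \qquad
  g(x)=\sum_{p\geq2}\frac{\mu_p}{p}\,x^p .
\end{equation}
The couplings $\mu_p\geq0$ are not all zero, and the series converges for some
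$x>1$. The temperature is included in $g$, and by a {\sl model} we mean any such
function. There is no external field. As in Ref. \cite{CriDeDom15} we write
$\Lambda=g'$.

In the replica limit $n\to0$ a state with $R\geq1$ steps is given by overlaps
$0\leq Q_0<\dotsb<Q_R<Q_{R+1}=1$ and box sizes $0=p_0<p_1<\dotsb<p_{R+1}=1$.
The overlap $Q_r$, $r=0,\dotsc,R$, has {\sl weight} $\nu_r=p_{r+1}-p_r$.
Quantities with index $-1$ are zero. The RFT of the overlap is
$Q_{\hat k}=\sum_{t=k}^{R+1}p_t(Q_t-Q_{t-1})$, and it is interpolated by
\begin{equation}
  \chi(t)=\int_t^1 ds\sum_{r:\,Q_r\leq s}\nu_r,
  \qquad
  \chi(Q_r)=Q_{\widehat{r+1}} .
\end{equation}
The function $\chi$ is concave, has slope $-p_r$ on $(Q_{r-1},Q_r)$, and
vanishes at $t=1$. Hence $\chi(t)/(1-t)$ is non decreasing, and it is at most $1$.

The state is the {\sl equilibrium state} of $g$ if
$\sum_r\nu_r\delta_{Q_r}$ is the minimizer, over all probability measures, of the
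Crisanti-Sommers functional. We use the following criterion
\cite[Proposition 2.1]{Tal06}, \cite[Theorem 1.1]{JagTob18}. A state is the
equilibrium state if and only if, for some constant $E(0)$, the function
\begin{equation}
\label{eq:E}
  E(t)=E(0)+\int_0^t\frac{t-s}{\chi(s)^2}\,ds-g(t)
\end{equation}
satisfies
\begin{equation}
\label{eq:crit}
  E(t)\geq0\quad\mbox{on } [0,1),
  \qquad
  E(Q_r)=0\quad\mbox{for } r=0,\dotsc,R.
\end{equation}
Since $E$ is of class $C^2$ and $E'(0)=0$, it follows that $E'(Q_r)=0$ and
$E''(Q_r)\geq0$ for all $r$.

\subsection{The Hessian gap}
By the spectrum of the Hessian we mean the $n\to0$ eigenvalues given in
Ref. \cite{CriDeDom15}. In the Replicon sector they are
\begin{equation}
\label{eq:rep}
  A^{r,r}_{\hat k,\hat l}=-\Lambda'(Q_r)+\frac{1}{Q_{\hat k}\,Q_{\hat l}},
  \qquad r+1\leq k,l\leq R+1 .
\end{equation}
In the Longitudinal-Anomalous (LA) sector they are the eigenvalues of $R+2$
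blocks of size $R+1$, recalled in \ref{app:LA}. There we check that all of them
are real and that the lowest eigenvalue of the whole Hessian is
\begin{equation}
\label{eq:lowest}
  \lambda_{\min}=\min_{0\leq r\leq R}\lambda_r,
  \qquad
  \lambda_r=A^{r,r}_{\widehat{r+1},\widehat{r+1}}=E''(Q_r).
\end{equation}
This is the familiar leading role of the Replicon, cf.
Refs. \cite{CriSom92,Caral96}.

At low temperature the scale of $\lambda_r$ diverges. We therefore also use the
{\sl reduced eigenvalues}
\begin{equation}
\label{eq:reduced}
  \eps_r=\chi(Q_r)^2\lambda_r=1-\chi(Q_r)^2\Lambda'(Q_r),
  \qquad
  \eps_r\leq\lambda_r\leq\frac{\eps_r}{(1-Q_R)^2},
\end{equation}
which at equilibrium lie in $[0,1]$.

\subsection{The overlap strip}
The change of variable
\begin{equation}
  w(z)=\ln\frac{1+z}{1-z},\qquad z=\tanh(w/2),
\end{equation}
maps the unit disc onto the strip ${\cal S}=\{|\mbox{Im}\,w|<\pi/2\}$, and the
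interval $[0,q]$ onto $[0,L]$, where $L=w(q)$. We write $\theta_L$ for the rate
$\theta$ of Eq. (\ref{eq:main}) when its dependence on $L$ matters.
It is classical \cite{AVV97} that ${\cal S}\setminus[0,L]$ is conformally an
annulus with ratio of radii $e^{\theta/2}$, and that
\begin{equation}
\label{eq:theta}
  \frac{\pi^2}{L+\ln4}\leq\theta_L\leq\frac{\pi^2}{L},
  \qquad
  L\,\theta_L\ \mbox{is non decreasing in } L.
\end{equation}
The last property holds because a horizontal stretch of the strip changes the
modulus $\theta/2$ at most by the stretching factor.

In the variable $z$ the function $\tanh[(w-u)/2]$, with $u$ real, is a Blaschke
factor. Zolotarev's solution of the rational approximation problem for the two
intervals $\pm[1,e^L]$ \cite{Akh90,BecTow17} gives, for all $k\geq1$,
\begin{equation}
\label{eq:zol}
  e^{-k\theta_L}\ \leq\
  \min_{u_1,\dotsc,u_k\in\mathbb R}\ \max_{0\leq u\leq L}\
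  \prod_{i=1}^k\tanh^2\frac{u-u_i}{2}
  \ \leq\ 4\,e^{-k\theta_L}.
\end{equation}

This limits the oscillations of a bounded analytic function. Let $F$ be
analytic in ${\cal S}$ and real on the real axis, with $|F|\leq M$. Suppose
that there are points $0\leq x_0<\dotsb<x_{2j}\leq L$, $j\geq1$, such that
$F(x_i)\geq0$ for even $i$ and $F(x_i)\leq-\eps<0$ for odd $i$. Then
\begin{equation}
\label{eq:alt}
  \eps\leq 8M\,e^{-(j-1/2)\theta_L}.
\end{equation}
The argument, of a kind standard in the theory of $n$-widths \cite{FisMic80},
is given in \ref{app:alt}.

From now on we fix $q_0\in(0,1/2]$ and take $q_0\leq q<1$. The letters $C$ and
$c$ denote positive constants that depend {\sl only on $q_0$} and may change
from line to line. Note that $(L+3)\theta\leq C$ by Eq. (\ref{eq:theta}).

\section{Upper Bound on the Replicon Eigenvalues}
\label{sec:upper}

The bound applies to the $j$-th largest reduced eigenvalue and to the $j$-th
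largest weight, whatever the total number of steps.

\begin{theorem}
\label{th:upper}
Let $q_0\leq q<1$, and consider an equilibrium state with finitely many steps of
any model. Suppose that $Q_r\leq q$ and $\max(\eps_r,\nu_r)\geq\eps>0$ for at
least $j\geq1$ values of $r$. Then
\begin{equation}
\label{eq:upper}
  \eps\leq C\,(1+j\theta)^8\,e^{-j\theta}.
\end{equation}
\end{theorem}

We first show that each step forces an oscillation of an analytic function
built from $g$. We then normalize this function so that Eq. (\ref{eq:alt})
applies with constants independent of the model.

\subsection{One oscillation for each step}
Define
\begin{equation}
\label{eq:S}
  \varphi=(\Lambda')^{-1/2},
  \qquad
  S=3(\Lambda'')^2-2\Lambda'\Lambda'''=4(\Lambda')^{5/2}\varphi''.
\end{equation}
The difference $d=\varphi-\chi$ has the sign of $E''=\chi^{-2}-\varphi^{-2}$,
with $d(0)=+\infty$ if $\mu_2=0$. For $1\leq r\leq R$ we have $d\geq0$ at both
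ends of $[Q_{r-1},Q_r]$, while the integral of $E''$ over this interval
vanishes. Hence the minimum of $d$ on the interval is non positive and is
attained at an interior point $s_r$. Since $\chi$ is linear there,
\begin{equation}
\label{eq:sr}
  \varphi(s_r)\leq\chi(s_r),\qquad
  \varphi'(s_r)=-p_r,\qquad
  \varphi''(s_r)\geq0 .
\end{equation}

For $1\leq r\leq R-1$ put $\ell_r=s_{r+1}-s_r$, and let
$\varphi''(t_r)=-\kappa_r$ be the minimum of $\varphi''$ on $[s_r,s_{r+1}]$. By
Eq. (\ref{eq:sr}),
\begin{equation}
\label{eq:nuk}
  \nu_r=-\int_{s_r}^{s_{r+1}}\varphi''(t)\,dt\leq\kappa_r\ell_r .
\end{equation}
In particular $\kappa_r>0$ and $s_r<t_r<s_{r+1}$. Because $\chi$ is concave,
the function $d(t)+\frac12\kappa_r(t-s_r)(t-s_{r+1})$ is convex on
$[s_r,s_{r+1}]$. It is non positive at the two ends, so that
$d(Q_r)\leq\kappa_r\ell_r^2/8$ and
\begin{equation}
\label{eq:epsk}
  \eps_r=1-\frac{\chi(Q_r)^2}{\varphi(Q_r)^2}
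   \leq\frac{2\,d(Q_r)}{\varphi(Q_r)}
   \leq\frac{\kappa_r\ell_r^2}{4\,\varphi(Q_r)} .
\end{equation}

\subsection{Normalization}
On the real line introduce the even, $3$-Lipschitz function
\begin{equation}
  W(u)=\min_{0\leq r\leq R}
   \Bigl\{-2\ln\chi(Q_r)+3\,\bigl|\,|u|-w(Q_r)\bigr|\Bigr\},
\end{equation}
and its Gaussian average $V(w)=\pi^{-1/2}\int e^{-(w-x)^2}W(x)\,dx$.
The function $V$ is entire and real on the real axis. The kernel has integral
$1$ for every complex $w$, and therefore
\begin{equation}
\label{eq:VW}
  |V(u+iv)-W(u)|\leq\frac{3\,e^{v^2}}{\sqrt\pi}\int|x|\,e^{-x^2}dx\leq C,
  \qquad |v|\leq\pi/2 .
\end{equation}
With $z=\tanh(w/2)$ we define on ${\cal S}$ the analytic function
\begin{equation}
\label{eq:F}
  F(w)=\tfrac14(1-z^2)^2\,S(z)\,e^{-2V(w)} .
\end{equation}
The equilibrium condition and the positivity of the couplings imply, for
$0<\delta\leq1/2$,
\begin{equation}
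\label{eq:Fbound}
  |F(w)|\leq C\,\delta^{-8}
  \qquad\mbox{if}\quad|\mbox{Im}\,w|\leq(1-\delta)\,\pi/2 .
\end{equation}
The proof is in \ref{app:growth}.

Now take $j$ indexes as in Theorem \ref{th:upper} and discard the smallest and
the largest. For the others the intervals $[w(s_r),w(s_{r+1})]$ are defined, lie
in $[0,L]$ and do not overlap. Discard also those whose interval is longer than
$1$. This leaves $j'\geq j-2-L$ indexes. If none is left then $j\theta\leq C$,
and Eq. (\ref{eq:upper}) follows from $\eps\leq1$.

For a remaining index $r$ and $t\in[s_r,s_{r+1}]$, the ratio $(1-t)/(1-Q_r)$ lies
between $1/e$ and $e$. Hence $\ell_r\leq e(1-Q_r)$ and
$\chi(s_r)\leq e\,\chi(Q_r)$. Equations (\ref{eq:sr}) and (\ref{eq:VW}) then give
\begin{equation}
  \Lambda'(t_r)\geq\Lambda'(s_r)\geq\chi(s_r)^{-2}\geq c\,\chi(Q_r)^{-2},
  \qquad
  e^{-2V(w(t_r))}\geq c\,\chi(Q_r)^4 .
\end{equation}
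Inserting these in Eqs. (\ref{eq:S}) and (\ref{eq:F}) we find
\begin{equation}
  -F\bigl(w(t_r)\bigr)\geq c\,\frac{\kappa_r(1-Q_r)^2}{\chi(Q_r)}
  \geq c\,\max(\eps_r,\nu_r)\geq c\,\eps .
\end{equation}
The second inequality follows from Eqs. (\ref{eq:nuk}) and (\ref{eq:epsk}),
because $\chi(Q_r)\leq1-Q_r$ and $\chi(Q_r)\leq\varphi(Q_r)$.

On the other hand $F\geq0$ at every point $w(s_r)$. Thus $F$ alternates on
$2j'+1$ points of $[0,L]$. We apply Eq. (\ref{eq:alt}) to
$w\mapsto F((1-\delta)w)$ on the interval $[0,L/(1-\delta)]$, whose rate is at
least $(1-\delta)\theta$ by Eq. (\ref{eq:theta}). This gives
\begin{equation}
  \eps\leq C\,\delta^{-8}e^{-(j'-1/2)(1-\delta)\theta}
      \leq C\,\delta^{-8}e^{-(1-\delta)j\theta}.
\end{equation}
The choice $\delta=1/(2+j\theta)$ yields Eq. (\ref{eq:upper}). (QED)

\section{Models Attaining the Optimal Rate}
\label{sec:lower}

\begin{theorem}
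\label{th:lower}
Let $R\geq1$, $q_0\leq q<1$ and $0<\delta\leq1/4$. There is a model whose
equilibrium state has exactly $R$ steps, with $Q_R\leq q$ and, for all
$r=0,\dotsc,R$,
\begin{equation}
\label{eq:lower}
  \eps_r\geq c\,\delta^2\,e^{-R\theta/(1-\delta)^2},
  \qquad
  \nu_r\geq\frac{c\,\delta^2}{R^2L}\,e^{-R\theta/(1-\delta)^2}.
\end{equation}
Its covariance $g$ is a polynomial of degree $P$, and
\begin{equation}
\label{eq:cost}
  P\leq C\,e^L\bigl(R+L+|\ln\delta|\bigr),
  \qquad
  g(1)\leq\frac{L+|\ln\delta|+1}{(1-\delta)^2}.
\end{equation}
\end{theorem}

We start from a rescaling of
\begin{equation}
  \Psi(z)=-\ln(1-z)-z=\sum_{p\geq2}\frac{z^p}{p},
\end{equation}
for which $\varphi$ is linear. In this degenerate case, noted in
Ref. \cite[Proposition 1.8]{JagTob18}, $E$ vanishes on a whole interval.
Subtracting the square of a Blaschke product from $\Psi$ leaves only $R+1$ zeros
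of $E$. A smaller correction then allows all of them to carry weight, and the
series to be truncated.

\subsection{Interpolation nodes}
Put $m=1-\delta$, $L'=m^2L$ and $\Omega=e^{R\theta/m^2}$. Functions of $z$ will
also be regarded as functions of $\omega=m\,w(z)$.

Let $v_0<\dotsb<v_R$ be Fekete points of $[0,L']$, that is, points that maximize
$\prod_{r<s}\tanh[(v_s-v_r)/2]$. Moving an extreme point outwards increases the
product, so $v_0=0$ and $v_R=L'$. Define
\begin{equation}
  b_r(\omega)=\tanh\frac{\omega-v_r}{2},\qquad
  B=\prod_{r=0}^Rb_r,\qquad B_r=B/b_r .
\end{equation}
All these functions are bounded by $1$ in ${\cal S}$. The point $v_r$ maximizes
$|B_r|$ on $[0,L']$. Equations (\ref{eq:zol}) and (\ref{eq:theta}) therefore give
\begin{equation}
\label{eq:fekete}
  B_r(v_r)^2\geq e^{-R\theta_{L'}}\geq1/\Omega .
\end{equation}

For a real $C^2$ function of $\omega\geq0$ let
$\|f\|=\sup(|f|+|f'|+|f''|)$. In \ref{app:interp} we construct a linear map
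$I$, defined for $\|f\|<\infty$, such that $If$ is analytic in ${\cal S}$, real
on the real axis, and
\begin{equation}
\label{eq:interp}
\begin{aligned}
  |If|&\leq C_1R\,\Omega\,\|f\| &&\mbox{in }{\cal S},\\
  |f-If|&\leq C_1R\,\Omega\,\|f\|\,B^2 &&\mbox{on }[0,\infty).
\end{aligned}
\end{equation}
We must also keep the couplings positive. If $h$ is analytic in ${\cal S}$,
with $|h|\leq M$ and $h(0)=h'(0)=0$, then, see \ref{app:coeff},
\begin{equation}
\label{eq:coeff}
  h\bigl(m\,w(z)\bigr)=\sum_{p\geq2}[h]_p\,\frac{z^p}{p},
  \qquad
  \bigl|[h]_p\bigr|\leq C_2\,M\,\delta^{-2}.
\end{equation}
The constants $C_1,C_2\geq1$ depend only on $q_0$. We set
\begin{equation}
\label{eq:tau}
  \tau=\frac{\delta^2}{4C_2},\qquad\rho=\frac{\tau}{2C_1R\,\Omega}.
\end{equation}

\subsection{The state}
Let $z_r=\tanh(v_r/2m)$, so that $z_0=0$, $w(z_R)=mL$ and $1-z_R\geq e^{-L}$.
For $0<\eta\leq1/(2R)$ define
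\begin{equation}
  a=\frac{1}{m+\delta z_R}>1,\qquad
  Q_r=a\,z_r,\qquad
  p_r=m\,[1-\eta(R-r)]\quad(1\leq r\leq R).
\end{equation}
Then $1-Q_R=ma(1-z_R)>0$, and by convexity of the exponential
\begin{equation}
  e^{w(Q_R)}-1=\frac{2Q_R}{1-Q_R}=\frac{e^{mL}-1}{m}\leq e^L-1 .
\end{equation}
We have thus a state with $R$ steps and $Q_R\leq q$. Its weights are
$\nu_0\geq3/8$, $\nu_R=\delta$, and $\nu_r=m\eta$ for $0<r<R$.

Introduce
\begin{equation}
  X(z)=1-z-\eta\sum_{r=1}^{R-1}\max(z_r-z,0).
\end{equation}
Comparing slopes, and values at $z_R$, we see that $\chi(az)=maX(z)$ for
$z\leq z_R$ and $\chi(az)\leq maX(z)$ for $z_R\leq z<1/a$. Hence
\begin{equation}
\label{eq:GU}
  m^2\int_0^{az}\frac{az-s}{\chi(s)^2}\,ds\geq\Psi(z)+U(z),
\end{equation}
with equality for $z\leq z_R$, where for $0\leq z<1$
\begin{equation}
  U(z)=\int_0^z(z-y)\left[\frac{1}{X(y)^2}-\frac{1}{(1-y)^2}\right]dy .
\end{equation}
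Since $(1-\eta R)(1-y)\leq X(y)\leq1-y$, the square bracket lies between $0$ and
$6\eta R/(1-y)^2$. It vanishes for $y\geq z_R$. It follows that
$0\leq U\leq6\eta RL$, while $(1-z)\,dU/dz$ and $(1-z)^2d^2U/dz^2$ lie in
$[0,6\eta R]$. As $dz/d\omega=(1-z^2)/2m$, this gives $\|U\|\leq C\eta RL$.
We can then fix
\begin{equation}
\label{eq:eta}
  \eta=\frac{c\,\rho}{RL},
  \qquad\mbox{with $c$ so small that}\quad
  \eta R\leq\frac12,\quad\|U\|\leq\frac\rho2 .
\end{equation}
This proves the bound on the weights in Eq. (\ref{eq:lower}).

\subsection{The couplings}
For a bounded real sequence $\gamma=(\gamma_p)_{p\geq2}$ consider the tail
$Y_\gamma(z)=\sum_{p>P}\gamma_pz^p/p$. Let $\zeta(\omega)\in[0,1]$ be a smooth
cutoff with $\|\zeta\|\leq C$, equal to $1$ for $\omega\leq L'$ and to $0$ for
$\omega\geq L'+1$. On its support $z\leq1-e^{-L-2}$, so that
\begin{equation}
\label{eq:tail}
\begin{split}
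  \|\zeta Y_\gamma\|
   &\leq C\,\|\gamma\|_\infty\sum_{p>P}p\,\exp\bigl(-p\,e^{-L-2}\bigr)\\
   &\leq C\,\|\gamma\|_\infty\,e^{2L}\exp\bigl(-\tfrac12Pe^{-L-2}\bigr)
    \leq\frac\rho3\,\|\gamma\|_\infty .
\end{split}
\end{equation}
Because $|\ln\rho|\leq C(R+|\ln\delta|)$, the last inequality holds for an
integer $P\geq2$ that obeys Eq. (\ref{eq:cost}).

On the set of sequences with $|\gamma_p-1|\leq1/2$ for all $p$, define a map
$\gamma\mapsto\gamma'$ by
\begin{equation}
  f=U+\zeta Y_\gamma,\qquad h=If-\tau B^2,\qquad\gamma'_p=1+[h]_p .
\end{equation}
We have $\|f\|\leq\rho$. Equations (\ref{eq:interp}) and (\ref{eq:tau}) then give
$|h|\leq3\tau/2$ in ${\cal S}$ and
\begin{equation}
\label{eq:sandwich}
  \tfrac12\,\tau B^2\leq f-h\leq\tfrac32\,\tau B^2
  \qquad\mbox{for }\omega\geq0 .
\end{equation}
Both $f$ and $B^2$ are $O(\omega^2)$ at the origin, and hence so is $h$.
Equation (\ref{eq:coeff}) applies and gives $|\gamma'_p-1|\leq3/8$, so the set is
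mapped into itself. The map is affine, and its Lipschitz constant in the
supremum norm is at most $C_2\delta^{-2}\,C_1R\,\Omega\,\rho/3=1/24$. It
therefore has a fixed point $\gamma$. Our model is
\begin{equation}
\label{eq:model}
  \mu_p=\frac{\gamma_p}{m^2a^p}>0\quad(2\leq p\leq P),
  \qquad\mu_p=0\quad(p>P),
\end{equation}
and by construction $m^2g(az)=\Psi+h-Y_\gamma$.

Take $E(0)=0$ in Eq. (\ref{eq:E}). From Eq. (\ref{eq:GU}) and $Y_\gamma\geq0$,
\begin{equation}
  m^2E(az)\geq U+Y_\gamma-h\geq f-h,\qquad0\leq z<1/a,
\end{equation}
and both inequalities are equalities for $z\leq z_R$. By
Eq. (\ref{eq:sandwich}), $E\geq\tau B^2/2m^2\geq0$ on $[0,1)$ and $E(Q_r)=0$ for
all $r$. This is the criterion (\ref{eq:crit}). The state is thus the
equilibrium state of the model (\ref{eq:model}).

Both $E$ and $B^2$ vanish with their first derivative at $Q_r$, so their second
derivatives can be compared there. We use $(B^2)''(v_r)=B_r(v_r)^2/2$ and
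$d\omega/dt=2m/[a(1-z^2)]$, where $t=az$, and obtain
\begin{equation}
  \eps_r=m^2a^2X(z_r)^2E''(Q_r)
  \geq\tau\,m^2B_r(v_r)^2\,\frac{X(z_r)^2}{(1-z_r^2)^2}
  \geq\frac{\tau\,m^2}{16\,\Omega}.
\end{equation}
The last step uses Eq. (\ref{eq:fekete}) and $X\geq(1-z)/2$. This completes
Eq. (\ref{eq:lower}). Finally $1-1/a=\delta(1-z_R)\geq\delta e^{-L}$, so that
$m^2g(1)\leq\Psi(1/a)+3\tau/2\leq L+|\ln\delta|+1$. (QED)

\section{The Number of Stable Steps}
\label{sec:steps}

We now combine the two theorems under three different constraints.

\bigskip
\noindent
$\bullet$ {\sl Bounded overlap}\\
Let $\eps^*(R,q)$ be the supremum of $\min_r\eps_r$ over all equilibrium states
with $R$ steps and $Q_R\leq q$. Take $j=R$ in Theorem \ref{th:upper}. In
Theorem \ref{th:lower} take $\delta=1/(4+R\theta)$ and use
$(1-\delta)^{-2}\leq1+4\delta$. Then, for all $R\geq1$ and $q_0\leq q<1$,
\begin{equation}
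\label{eq:twosided}
  c\,(1+R\theta)^{-2}\,e^{-R\theta}\ \leq\ \eps^*(R,q)\ \leq\
  C\,(1+R\theta)^{8}\,e^{-R\theta}.
\end{equation}
Both bounds depend on $R$ and $q$ only through $R\theta$. In particular
$\eps^*$ stays away from zero along a sequence of pairs $(R,q)$ if and only if
$R/|\ln(1-q)|$ stays bounded.

For fixed $q$, Eqs. (\ref{eq:lowest}) and (\ref{eq:reduced}) turn
Eq. (\ref{eq:twosided}) into Eq. (\ref{eq:main}) for the supremum of
$\lambda_{\min}$. The same choices of $j$ and $\delta$ show that
Eq. (\ref{eq:main}) also gives the supremum of $\min_r\nu_r$.

\bigskip
\noindent
$\bullet$ {\sl Temperature bounded below}\\
We now set $q_0=1/2$, and call an equilibrium state {\sl $\eps$-stable} if
$\eps_r\geq\eps$ for all $r$. When ${\cal H}$ is normalized to have variance $N$
we have $g(1)=\beta^2$. Let $R^*(\eps,G)$ be the largest number of steps of an
$\eps$-stable state among all models with $g(1)\leq G$. Then
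\begin{equation}
\label{eq:temp}
  R^*(\eps,G)=\frac{1+o(1)}{\pi^2}\,G\,|\ln\eps|
\end{equation}
as $\eps\to0$ and $G\to\infty$, at any relative speed.

For the upper bound, Eq. (\ref{eq:upper}) gives $j\theta\leq(1+o(1))|\ln\eps|$,
uniformly in $q\geq1/2$. By Eq. (\ref{eq:theta}) the number of overlaps of an
$\eps$-stable state in $[0,q]$ is therefore
\begin{equation}
\label{eq:count}
  j\leq\frac{1+o(1)}{\pi^2}\,(L+\ln4)\,|\ln\eps| .
\end{equation}
From $E(Q_R)=0$, $E(0)\geq0$ and $\chi(s)\leq1-s$ we get
$g(1)\geq g(Q_R)\geq\Psi(Q_R)\geq w(Q_R)-2$. All overlaps are thus counted if we
take $L=G+2$.

For the lower bound fix $\delta$ and apply Theorem \ref{th:lower} with
$L=(1-\delta)^2G-|\ln\delta|-1$ and
\begin{equation}
\label{eq:Rchoice}
  R=\bigl\lfloor(1-\delta)^3L\,|\ln\eps|/\pi^2\bigr\rfloor .
\end{equation}
Then $g(1)\leq G$, and $\eps_r\geq c\,\delta^2\eps^{1-\delta}\geq\eps$ for small
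$\eps$. Since $\delta$ is arbitrary, Eq. (\ref{eq:temp}) follows. (QED)

\bigskip
\noindent
$\bullet$ {\sl Bounded interaction order}\\
Let $\widetilde R(\eps,P)$ be the largest number of steps of an $\eps$-stable
state among all models of degree at most $P$, at any positive temperature. Then
\begin{equation}
\label{eq:degree}
  \widetilde R(\eps,P)=\frac{1+o(1)}{\pi^2}\,\ln P\,|\ln\eps|
\end{equation}
as $\eps\to0$ and $P\to\infty$ with $\ln|\ln\eps|=o(\ln P)$.

For the lower bound fix $\delta$, and take $L=(1-\delta)\ln P$ and $R$ as in
Eq. (\ref{eq:Rchoice}). By Eq. (\ref{eq:cost}) the degree of the model is at
most $P^{1-\delta+o(1)}$, and we conclude as before.

For the upper bound, Eq. (\ref{eq:count}) with $q=1-1/P$ and $L\leq\ln2P$ gives
the right side of Eq. (\ref{eq:degree}). It remains to bound the number $j$ of
overlaps in $(1-1/P,1)$. Put $t=1-1/P+2z/P$. For $|z|<1$ the $i$-th derivative
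of $\Lambda'$ at $t$ is bounded by $eP^i\Lambda'(1)$, so that
$\widetilde F=S(t)/[P\Lambda'(1)]^2$ is bounded by $5e^2$. Discard the first and
the last of the $j$ overlaps. For the others $[s_r,s_{r+1}]\subset[1-1/P,1]$,
where $\Lambda'(1)/e\leq\Lambda'\leq\Lambda'(1)$ and $0\leq z\leq1/2$.
Equations (\ref{eq:S}) and (\ref{eq:epsk}), with $\ell_r\leq1/P$, give
$\widetilde F\leq-16\,e^{-5/2}\eps$ at $t_r$, while $\widetilde F\geq0$ at $s_r$
and $s_{r+1}$. Equation (\ref{eq:alt}) with $L=\ln3$ then gives
$j\leq C(1+|\ln\eps|)$, which is negligible in Eq. (\ref{eq:degree}). (QED)

\section{Conclusion}
We have found how large a gap the Hessian of Ref. \cite{CriDeDom15} can have at
equilibrium. In zero field, if the largest overlap stays below a fixed $q<1$,
every spherical model with many steps is exponentially close to marginal
stability, and the best rate is given by the nome of $q$. A reduced gap of order
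one requires the largest overlap to approach $1$ exponentially fast in $R$.

The power of $R\theta$ in Eq. (\ref{eq:twosided}) is not determined. Our
examples use all interactions from $p=2$ to $p=P$, so the decay may be faster in
restricted families, such as mixtures without the two-spin term. The proofs rely
on the explicit criterion (\ref{eq:crit}) and do not cover Ising spins.

\appendix
\section{Derivation of Eq. (\ref{eq:lowest}).}
\label{app:LA}
Put $y_k=1/Q_{\hat k}$, which is positive and non decreasing in $k$. By
Eq. (\ref{eq:rep}), $A^{r,r}_{\hat k,\hat l}\geq\lambda_r$, with equality for
$k=l=r+1$. It remains to consider the LA sector.

The LA block $k=0,\dotsc,R+1$ of Ref. \cite{CriDeDom15} has entries
\begin{equation}
  \delta_{r,s}\,A^{r,r}_{\widehat{r+1},\hat l}
   +\tfrac14\,A^{r,s}_{\hat k}\,\delta_s^{(k-1)},
  \qquad l=\max(k,r+1),\qquad r,s=0,\dotsc,R.
\end{equation}
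Here $\delta^{(k-1)}_s=p^{(k-1)}_s-p^{(k-1)}_{s+1}$, where $p_s^{(k-1)}$ equals
$p_s$ for $s<k$ and $2p_s$ otherwise. At $n=0$ all $\delta_s^{(k-1)}$ are
negative.

Let $-x_j$ be the component $Q_j^{-1}$ of the inverse overlap matrix. The inverse
RFT gives
\begin{equation}
  x_j-x_{j-1}=(Q_j-Q_{j-1})\,y_jy_{j+1}\geq0,
  \qquad
  p_j(x_j-x_{j-1})=y_{j+1}-y_j .
\end{equation}
The kernel is $A^{r,s}_{\hat k}=-\alpha_{\min(r,s)}$, with\footnote{The
corresponding sum in Section 6 of Ref. \cite{CriDeDom15} is printed with $t+1$
in place of $t-1$. The form used here follows from the definition of the RFT and
agrees with the $R=1$ formulas in the last appendix of that paper.}
\begin{equation}
  \alpha_j=\left\{\begin{aligned}
   &4x_jy_k & j<k,\\
   &4x_jy_{j+1}-2\sum_{t=k}^jp_t\,(x_t^2-x_{t-1}^2) &\qquad j\geq k.
  \end{aligned}\right.
\end{equation}
The increment $\alpha_j-\alpha_{j-1}$ equals $4(x_j-x_{j-1})y_k$ for $j<k$ and
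$2(x_j-x_{j-1})(y_j+y_{j+1})$ for $j\geq k$. It is non negative, so the matrix
\begin{equation}
  \alpha_{\min(r,s)}=\sum_{j=0}^R(\alpha_j-\alpha_{j-1})\,
    1_{r\geq j}\,1_{s\geq j}
\end{equation}
is positive semidefinite. Conjugation by the diagonal matrix with entries
$|\delta_s^{(k-1)}|^{1/2}$ turns the block into the sum of a symmetric positive
semidefinite matrix and of the diagonal matrix with entries
$A^{r,r}_{\widehat{r+1},\hat l}\geq\lambda_r$. Its eigenvalues are therefore
real and not smaller than $\min_r\lambda_r$. (QED)

\section{Derivation of Eq. (\ref{eq:alt}).}
\label{app:alt}
By Eq. (\ref{eq:zol}) there is a product $T$ of $2j-1$ real Blaschke factors
with $|T|\leq2e^{-(j-1/2)\theta_L}$ on $[0,L]$. If Eq. (\ref{eq:alt}) fails then
$2M|T|<\eps/2$ on this interval. The function $F+\eps/2-2MT$ then has strictly
alternating signs at the points $x_i$, and so has at least $2j$ zeros.

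However $\eps\leq M$, so that $|F+\eps/2|\leq3M/2<2M|T|$ on all circles $|z|=s$
with $s$ close enough to $1$. By Rouch\'e's theorem the function has exactly
$2j-1$ zeros in the unit disc, a contradiction. (QED)

\section{Derivation of Eq. (\ref{eq:Fbound}).}
\label{app:growth}
We first bound $\Lambda'$ on $[0,1)$. Fix $r$. For $t\leq Q_r$ we have
$\Lambda'(t)\leq\Lambda'(Q_r)\leq\chi(Q_r)^{-2}$. For $t>Q_r$ put $t'=(1+t)/2$
and $y=(1-Q_r)/(1-t)$. From
$0\leq E(t')=\int_{Q_r}^{t'}(t'-s)E''(s)\,ds$, and the monotonicity of
$\Lambda'$ and of $\chi(s)/(1-s)$,
\begin{equation}
  \frac{(1-t)^2}{8}\,\Lambda'(t)
  \leq\int_{Q_r}^{t'}\frac{t'-s}{\chi(s)^2}\,ds
  \leq\frac{(1-Q_r)^2}{\chi(Q_r)^2}\,\ln2y .
\end{equation}
Since $\ln2y\leq y\leq e^{w(t)-w(Q_r)}$, taking the minimum over $r$ gives
\begin{equation}
  \Lambda'(t)\leq8\,e^{W(w(t))},\qquad0\leq t<1 .
\end{equation}

Next let $w=u+iv\in{\cal S}$, $z=\tanh(w/2)$ and $\Gamma(w)=\Lambda'(z)$. The
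number $u'=w(|z|)$ satisfies $\cosh u'=\cosh u/\cos v$, whence
$0\leq u'-|u|\leq\ln(2/\cos v)$. The couplings are non negative, so
\begin{equation}
  |\Gamma(w)|\leq\Lambda'(|z|)\leq\frac{64\,e^{W(u)}}{\cos^3v}.
\end{equation}
For $|v|\leq(1-\delta)\pi/2$, Cauchy's estimate on a disc of radius $\pi\delta/4$
gives $|\Gamma^{(i)}(w)|\leq C\delta^{-3-i}e^{W(u)}$ for $i=0,1,2$. By the chain
rule,
\begin{equation}
  \tfrac14(1-z^2)^2S(z)=3(\Gamma')^2-2\Gamma\Gamma''-2z\,\Gamma\Gamma',
\end{equation}
and this is bounded by $C\delta^{-8}e^{2W(u)}$. Together with
Eq. (\ref{eq:VW}) this proves Eq. (\ref{eq:Fbound}). (QED)

\section{Derivation of Eq. (\ref{eq:interp}).}
\label{app:interp}
We adapt an observation of Fej\'er on interpolation at Fekete points
\cite{Fejer32}. The function $1/B^2$ is rational in $e^\omega$, has double poles
at the nodes, and tends to $1$ as $\omega\to\pm\infty$. With
$\Omega_r=B_r(v_r)^{-2}\in[1,\Omega]$, its partial fraction expansion is
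\begin{equation}
\label{eq:pf}
  \frac1{B^2}=D+\sum_{r=0}^R\Phi_r,
  \qquad
  \Phi_r=\Omega_r\left(\frac1{b_r^2}-1\right)+\frac{D_r}{b_r},
\end{equation}
where $D$ and $D_r$ are real constants, and $D_r$ is proportional to
$B_r'(v_r)$. For $0<r<R$ the node $v_r$ is an interior maximum of $|B_r|$, so
$D_r=0$. The limits $\omega\to\pm\infty$ give $D=1$ and $D_0=-D_R$. At
$\omega=i\pi$ we have $1/b_r=-\tanh(v_r/2)$, and the left side vanishes. Thus
\begin{equation}
  D_R\tanh\frac{L'}2=1-\sum_{r=0}^R\frac{\Omega_r}{\cosh^2(v_r/2)} .
\end{equation}
Since $L'\geq c$ we get $|D_0|=|D_R|\leq CR\,\Omega$, and therefore
\begin{equation}
\label{eq:Phisum}
  \sum_{r=0}^R|b_r^2\,\Phi_r|\leq CR\,\Omega\qquad\mbox{in }{\cal S}.
\end{equation}

Now define
\begin{equation}
  T_r=f(v_r)+2f'(v_r)\,b_r,
  \qquad
  If=B^2\sum_{r=0}^R\Phi_rT_r=\sum_{r=0}^RB_r^2\,(b_r^2\Phi_r)\,T_r .
\end{equation}
The last form shows that $If$ is analytic in ${\cal S}$. Since
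$|T_r|\leq2\|f\|$, it also gives the first line of Eq. (\ref{eq:interp}).

For $\omega\geq0$ we have $|f-T_r|\leq C\|f\|\,b_r^2$. This follows from Taylor's
formula if $|\omega-v_r|\leq1$, and from $|b_r|\geq\tanh(1/2)$ otherwise. By
Eq. (\ref{eq:pf}),
\begin{equation}
  f-If=B^2\Bigl[f+\sum_{r=0}^R\Phi_r\,(f-T_r)\Bigr],
\end{equation}
and Eq. (\ref{eq:Phisum}) gives the second line. (QED)

\section{Derivation of Eq. (\ref{eq:coeff}).}
\label{app:coeff}
Let $H(z)=h(m\,w(z))$. For $|z|<1$ the point $m\,w(z)$ is at distance at least
$\pi\delta/2$ from the boundary of ${\cal S}$. Cauchy's estimate for $h'$ and
$h''$ then gives
\begin{equation}
  |H''(z)|=\frac{|4m^2h''+4mz\,h'|}{|1-z^2|^2}
   \leq\frac{CM\delta^{-2}}{|1-z^2|^2}.
\end{equation}
The mean of $|1-z^2|^{-2}$ on the circle $|z|=s$ is $1/(1-s^4)$. The coefficient
of $z^{p-2}$ in $H''$ is $(p-1)[h]_p$. Taking $s=1-1/p$ we obtain
\begin{equation}
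  (p-1)\,\bigl|[h]_p\bigr|\leq\frac{CM\delta^{-2}}{s^{p-2}(1-s^4)}
   \leq e\,p\,CM\delta^{-2},
\end{equation}
and Eq. (\ref{eq:coeff}) follows. (QED)

\begin{thebibliography}{99}

\bibitem{CriSom92}
  A. Crisanti, H.-J. Sommers,
  Z. Phys. B {\bf 87}, 341 (1992)

\bibitem{Tal06}
  M. Talagrand,
  Probab. Theory Relat. Fields {\bf 134}, 339 (2006)

\bibitem{Chen13}
  W.-K. Chen,
  Electron. J. Probab. {\bf 18}, no. 94 (2013)

\bibitem{CriLeu04}
  A. Crisanti, L. Leuzzi,
  Phys. Rev. Lett. {\bf 93}, 217203 (2004)

\bibitem{CriLeu07}
  A. Crisanti, L. Leuzzi,
  Phys. Rev. B {\bf 76}, 184417 (2007)

\bibitem{Temal94}
  T. Temesv\'ari, C. De Dominicis, I. Kondor,
  J. Phys. A {\bf 27}, 7569 (1994)

\bibitem{DeDomCarTem97}
  C. De Dominicis, D. M. Carlucci, T. Temesv\'ari,
  J. Phys. I France {\bf 7}, 105 (1997)

\bibitem{CriDeDom15}
  A. Crisanti, C. De Dominicis,
  {\sl Replica Fourier Transform: Properties and Applications},
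  arXiv:1410.4023 (2014)

\bibitem{JagTob18}
  A. Jagannath, I. Tobasco,
  {\sl Bounding the Complexity of Replica Symmetry Breaking for Spherical Spin
  Glasses}, arXiv:1607.02134 (2016)

\bibitem{AufZen19}
  A. Auffinger, Q. Zeng,
  {\sl Existence of two-step replica symmetry breaking for the spherical mixed
  $p$-spin glass at zero temperature}, arXiv:1802.02991 (2018)

\bibitem{Zhou23}
  Y. Zhou,
  {\sl The Spherical Mixed $p$-Spin Glass at Zero Temperature},
  arXiv:2303.04943 (2023)

\bibitem{AroLop26}
  P. M. Aronow, P. Lopatto,
  {\sl Replica symmetry breaking at arbitrary depth},
  arXiv:2609.05317 (2026)

\bibitem{Caral96}
  D. M. Carlucci, C. De Dominicis, T. Temesv\'ari,
  J. Phys. I France {\bf 6}, 1031 (1996)

\bibitem{AVV97}
  G. D. Anderson, M. K. Vamanamurthy, M. Vuorinen,
  {\sl Conformal Invariants, Inequalities, and Quasiconformal Maps}
  (Wiley, 1997)

\bibitem{Akh90}
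  N. I. Akhiezer,
  {\sl Elements of the Theory of Elliptic Functions}
  (American Mathematical Society, 1990)

\bibitem{BecTow17}
  B. Beckermann, A. Townsend,
  SIAM J. Matrix Anal. Appl. {\bf 38}, 1227 (2017)

\bibitem{FisMic80}
  S. D. Fisher, C. A. Micchelli,
  Duke Math. J. {\bf 47}, 789 (1980)

\bibitem{Fejer32}
  L. Fej\'er,
  Ann. Scuola Norm. Sup. Pisa (2) {\bf 1}, 263 (1932)

\end{thebibliography}
\end{document}
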